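# THE WORST-CASE ERROR OF EXCHANGEABLE BOUNDS FOR RATIOS OF I.I.D. EXPECTATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Shyamalkumar (1996) bounded the supremum of $\int\psi\,dP^n/\int\phi\,dP^n$ by the corresponding supremum over $N$-exchangeable laws, with error at most $n(n-1)/(Nc^2)$ when $0\le\psi\le1$ and $c\le\phi\le1$. We remove the bounds on $\phi$. For every nonnegative $\phi$, the largest error over $0\le\psi\le\phi$ is at most $\Lambda/N$, where $\Lambda$ compares the diagonal integrals of $\phi$ with its full integral. If $\phi$ is continuous and the space has no isolated points, this error is at least $\Lambda/(N+2\sqrt{N\Lambda}+2\Lambda)$. In that case $\Lambda$ is the exact asymptotic constant, and the bounds converge for every measurable $\psi$ in this range if and only if $\Lambda<\infty$. For denominators comparable to a step function with finitely many steps, we give modified bounds that converge at rate $1/N$ even when $\Lambda=\infty$, uniformly in the values of the step function. Both results are applied to robustness with respect to the likelihood.

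KEY WORDS: Finite exchangeability, Likelihood robustness, Pólya's theorem.

## 1 Introduction

A posterior expectation depends on the sampling model as well as on the prior. Lavine (1991) studied its range over nonparametric neighborhoods of a model. Shyamalkumar (1996) considered models that are mixtures of given extreme ones. With $n$ observations, the posterior expectation is then a ratio $\int\psi\,dP^n/\int\phi\,dP^n$, where $P$ is the mixing law. He replaced its supremum $U$ by the supremum $U_N$ over $N$-exchangeable laws. Using the theorem of Diaconis & Freedman (1980), he proved that if $0\le\psi\le1$ and $0<c\le\phi\le1$, then

$$0\le U_N-U\le \frac{2\beta}{c^2},\qquad \beta=1-\frac{N!}{(N-n)!\,N^n}.\tag{1}$$

The weak point is $c$. The function $\phi$ is an integrated product of $n$ densities, so $c$ is often exponentially small in $n$, or zero.

Much of the later work concerns $\phi\equiv1$. Bellec & Fritz (2024), who credit Lacker and Sawin, obtain $U\ge(1-\beta)U_N$ in that case. The argument is a pointwise comparison of sampling with and without replacement, which Ye, Bergh & Datta (2026) also discuss. On a finite space, $U_N$ is the bound supplied by Pólya's theorem on positive forms. Powers & Reznick (2001) made that theorem quantitative, and Titi, Hamadneh & Garloff (2015) proved the rate $1/N$ for ratios with positive denominators. Castle, Powers & Reznick (2011) characterized the forms with zeros, in finitely many variables, that satisfy Pólya's conclusion.

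To our knowledge, the worst-case error for a given general denominator has not been determined. Theorem 3.1 does this for every continuous $\phi\ge0$ on a space without isolated points. The answer is within a factor of five for all $n$ and $N$, and is asymptotically exact when $\Lambda<\infty$. There is a dichotomy: either the worst-case error is asymptotic to $\Lambda/N$, or some numerator has $U\le1/2$ and $U_N=1$ for every $N$. We also find the best possible right side of (1).

In the second case a different bound is needed. We multiply numerator and denominator by a common factor before symmetrizing. For polynomials, such multipliers appear in Handelman (1986) and in the sparse Pólya theorem of Baldi, Sinn, Telek & Weigert (2025, Theorem 3.6), which does not specify the exponent required. Theorem 3.2 proves the rate $1/N$ when $\phi$ is comparable to a step function, in place of the constant function in (1). The step function may have zeros, and its values do not enter the error bound. The same argument gives an explicit exponent in the sparse Pólya theorem.

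## 2 Notations

Let $S$ be a separable metric space with its Borel $\sigma$-field, and let $N\ge n\ge2$. All functions are measurable and finite valued. Write $[N]=\{1,\dots,N\}$ and $(N)_n=N(N-1)\cdots(N-n+1)$. For $x\in S^N$ and $\iota:[n]\to[N]$, put $x_\iota=(x_{\iota(1)},\dots,x_{\iota(n)})$. For a function $f$ on $S^n$ and a finite measure $P$, put

$$f[P]=\int f\,dP^n,\qquad \tilde f_N(x)=\sum_{\iota\text{ injective}}f(x_\iota).$$

Throughout, $\phi$ and $\psi$ are nonnegative, $\phi\not\equiv0$, and $\psi$ vanishes wherever $\phi$ does. Define

$$U=\sup_P\frac{\psi[P]}{\phi[P]},\qquad U_N=\sup_{x\in S^N}\frac{\tilde\psi_N(x)}{\tilde\phi_N(x)}.$$

Suprema of ratios are taken over arguments with positive finite denominator. By homogeneity, $P$ need not be normalized. If $U_N$ is finite, then $\tilde\psi_N\le U_N\tilde\phi_N$ everywhere. Summing this over the $N$-subsets of $N+1$ coordinates gives $U_{N+1}\le U_N$, and integrating it gives $U\le U_N$. The worst-case error is

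$$\Delta_N(\phi)=\sup\{U_N-U:\ 0\le\psi\le\phi\}.$$

Any numerator with $\psi/\phi$ bounded reduces to this range by an affine change of the ratio.

For $X_1,\dots,X_n$ i.i.d. with law $P$, let $X^{ij}$ be the vector $(X_1,\dots,X_n)$ with $X_j$ replaced by $X_i$. Set

$$D\phi[P]=\sum_{i<j}E\,\phi(X^{ij}),\qquad \Lambda=\Lambda(\phi)=\sup_P\frac{D\phi[P]}{\phi[P]}\in[0,\infty],$$

where $P$ ranges over finitely supported probabilities. If $c\le\phi\le1$, then $\Lambda\le\binom n2/c$. Neither bound on $\phi$ is needed for $\Lambda$ to be finite: the function $x_1+\dots+x_n$ on $[0,\infty)^n$ has $\Lambda=\binom n2$.

## 3 Main Results

### 3.1 The error of the exchangeable bound

Two lemmas supply the upper and lower estimates.

**Lemma 3.1** *If $\Lambda<N$, then $U\ge(1-\Lambda/N)U_N$.*

PROOF. Let $\tilde\phi_N(x)>0$, and let $P$ be the empirical law of $x$. Then $N^n\phi[P]$ is the sum of $\phi(x_\iota)$ over all maps $\iota:[n]\to[N]$. The maps with $\iota(i)=\iota(j)$ contribute $N^{n-1}E\phi(X^{ij})$. Therefore

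$$\tilde\phi_N(x)\ge N^n\phi[P]-N^{n-1}D\phi[P]\ge(1-\Lambda/N)N^n\phi[P].$$

Since also $\tilde\psi_N(x)\le N^n\psi[P]$, the claim follows. □

For the lower estimate, we take a sample from a law that nearly attains $\Lambda$ and split each sample point into $r$ nearby points. Two independent draws from such a cluster coincide with probability at least $1/r$, while two draws without replacement never coincide.

**Lemma 3.2** *Suppose that $S$ has no isolated points and $\phi$ is continuous. Let $0<\lambda<\Lambda$, let $r\ge2$ be an integer, and let $F\subset S$ be finite. Put*

$$\gamma=\frac1r\cdot\frac{(r-1)\lambda}{N+(r-1)\lambda}.$$

*There are a finite set $Z\subset S\setminus F$ of size $N'\ge N$ and a function $f$ vanishing off $Z^n$ such that*

*(a) $-(1-1/r)\phi\le f\le\phi/r$;*

*(b) $f[Q]\le0$ for every finite measure $Q$;*

*(c) $\tilde f_{N'}(z)>\gamma\,\tilde\phi_{N'}(z)>0$, where $z$ lists the points of $Z$.*

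PROOF. Choose a finitely supported probability $P$ with $D\phi[P]>\lambda\phi[P]$. Put $M=n-1+\lfloor N/r\rfloor$ and $N'=Mr\ge N$. For $x\in S^M$, let $I$ be the sum of $\phi(x_u)$ over injective maps $u:[n]\to[M]$, and let $J$ be the sum over maps taking exactly $n-1$ values. If $x$ has law $P^M$, then

$$EI=(M)_{n-1}\lfloor N/r\rfloor\,\phi[P],\qquad EJ=(M)_{n-1}\,D\phi[P].$$

As $(M)_{n-1}>0$, we have $E(NJ-r\lambda I)>0$. Fix $x$ with $NJ>r\lambda I$.

Write a map $[n]\to[M]\times[r]$ as a pair $(u,v)$. If $u$ is injective, put $h(u,v)=0$. Otherwise let $i<j$ be the lexicographically first pair with $u_i=u_j$, and put

$$h(u,v)=1/r-\mathbf 1\{v_i=v_j\}.$$

Take any weights $w_{ab}\ge0$ on $[M]\times[r]$, with row sums $\bar w_a$. For each noninjective $u$, the Cauchy–Schwarz inequality gives

$$\sum_v h(u,v)\prod_{k=1}^n w_{u_kv_k}=\Big(\frac{\bar w_{u_i}^2}{r}-\sum_{b=1}^r w_{u_ib}^2\Big)\prod_{k\ne i,j}\bar w_{u_k}\le0.\tag{2}$$

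Let $T$ be the sum of $\phi(x_u)$ over those injective $(u,v)$ for which $u$ is not injective. Then $T\ge r^{n-1}(r-1)J>0$, and hence $r^nI<NT/((r-1)\lambda)$. Summing over all injective $(u,v)$, we get

$$\sum h(u,v)\phi(x_u)=T/r>\gamma\,(T+r^nI)=\gamma\sum\phi(x_u).$$

Choose $\eta\in(0,1)$ with $\eta T/r>\gamma(T+r^nI)$. Every neighborhood in $S$ is infinite, so we can choose distinct points $z_{ab}\notin F$, for $(a,b)\in[M]\times[r]$, with $z_{ab}$ as close to $x_a$ as we wish. By continuity we can arrange that

$$\phi(z_{(u,v)})\ge\eta\,\phi(x_u)\ \text{ for all }(u,v),\qquad \eta T/r>\gamma\,\tilde\phi_{N'}(z)>0.$$

Let $Z$ be the set of these points, and define $f(z_{(u,v)})=\eta\,h(u,v)\phi(x_u)$. The last display gives (a) and (c). Inequality (2), with $w_{ab}=Q\{z_{ab}\}$, gives (b). □

**Theorem 3.1** *(i) For every $\phi$ and every $N\ge n$, we have $\Delta_N(\phi)\le\Lambda/N$.*

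*Suppose further that $S$ has no isolated points and $\phi$ is continuous.*

*(ii) For every $N\ge n$,*

$$\Delta_N(\phi)\ge\frac{\Lambda}{N+2\sqrt{N\Lambda}+2\Lambda},$$

*where the right side is $1/2$ if $\Lambda=\infty$. This holds even if $\psi$ is required to be continuous. Consequently*

$$\tfrac15\min(1,\Lambda/N)\le\Delta_N(\phi)\le\min(1,\Lambda/N),\qquad \lim_{N\to\infty}N\Delta_N(\phi)=\Lambda.$$

*(iii) If $\Lambda=\infty$, there is a measurable $\psi$ with $0\le\psi\le\phi$ such that $U\le1/2$ and $U_N=1$ for all $N$. Thus $U_N\to U$ for every measurable $0\le\psi\le\phi$ if and only if $\Lambda<\infty$.*

PROOF. Part (i) follows from Lemma 3.1, since $0\le U\le U_N\le1$.

For (ii) we may assume $\Lambda>0$. Take $f$ from Lemma 3.2 and put $\psi=(1-1/r)\phi+f$. Properties (a), (b) and (c) give, respectively,

$$0\le\psi\le\phi,\qquad U\le1-1/r,\qquad U_N\ge U_{N'}>1-1/r+\gamma.$$

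So $\Delta_N(\phi)\ge\gamma$. With $r-1=\lceil\sqrt{N/\lambda}\,\rceil$,

$$\frac1\gamma=\frac N\lambda+r+\frac{N}{(r-1)\lambda}\le\frac N\lambda+2\sqrt{\frac N\lambda}+2.$$

Letting $\lambda\uparrow\Lambda$ proves the inequality.

To make $\psi$ continuous, first multiply $f$ by a constant slightly below one. This preserves (b) and (c), and makes (a) strict wherever $f\ne0$. Then replace $f$ by $\sum_{y\in Z^n}f(y)\,b_{y_1}\otimes\dots\otimes b_{y_n}$. Here the functions $b_\zeta:S\to[0,1]$, $\zeta\in Z$, are continuous, satisfy $b_\zeta(\zeta)=1$, and have disjoint supports. If these supports are small enough, (a) persists. Property (b) persists because we may apply it to the measure with masses $\int b_\zeta\,dQ$. Property (c) is unchanged.

For (iii), apply Lemma 3.2 successively for $N=n,n+1,\dots$, with $r=2$ and $\lambda=N^2$. Use $F$ to make the resulting sets $Z_N$ disjoint, and let $f_N$ be the resulting functions. Then $\psi=\phi/2+\sum_Nf_N$ lies between $0$ and $\phi$. By (b) and dominated convergence, $U\le1/2$. By (c), $U_N\ge\frac12+\frac{N}{2(N+1)}$ for every $N$. Since $U_N$ is nonincreasing, it is identically one. □

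If only the hypotheses of (1) are known, the exact worst case is elementary. The extremal urn below is the one used by Diaconis & Freedman (1980).

**Proposition 3.1** *If $0\le\psi\le1$ and $0<c\le\phi\le1$, then*

$$U_N-U\le\frac{\beta}{c\,(c+(1-c)\beta)}.$$

*If $S$ has at least $N$ points, some such pair attains equality.*

PROOF. For $x\in S^N$, put $a=\tilde\psi_N(x)/(N)_n\le1$ and $b=\tilde\phi_N(x)/(N)_n\ge c$. The empirical law $P$ of $x$ has $\psi[P]\ge(1-\beta)a$ and $\phi[P]\le(1-\beta)b+\beta$. Hence

$$\frac ab-U\le\frac{a\beta}{b\,((1-\beta)b+\beta)},$$

and the right side is largest at $a=1$, $b=c$.

For equality, let $B$ consist of the $n$-tuples of distinct points from a fixed $N$-point set. Take $\psi=\mathbf 1_B$ and $\phi=1-(1-c)\mathbf 1_B$, so that $U_N=1/c$. By Maclaurin's inequality, the maximum of $P^n(B)$ over probabilities is $1-\beta$. Thus $U=(1-\beta)/(c(1-\beta)+\beta)$. □

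### 3.2 A modified bound for step kernels

Let $A$ be a nonempty subset of $A_{n,K}=\{a\in\mathbb Z_+^K:\sum_ja_j=n\}$. A *circuit* of $A$ is a nonzero $u\in\mathbb Z^A$ with $\sum_au_aa=0$, with minimal support and coprime entries. Let $\Gamma(A)=\sum_u\|u\|_1$, summed over all circuits, counting both $u$ and $-u$. Then

$$\Gamma(A)\le\Gamma(A_{n,K})\le2(K+1)(n+1)^{K^2+K-1}.\tag{3}$$

Indeed, $|A_{n,K}|\le(n+1)^{K-1}$. A circuit is determined up to sign by its support, which has at most $K+1$ elements. Its entries are at most $n^K$ in absolute value, by Cramer's rule and Hadamard's inequality.

We use the following result of Rockafellar (1969). Every real vector $\xi$ with $\sum_a\xi_aa=0$ is a combination $\sum_u\lambda_uu$ of circuits with $\lambda_u\ge0$, in which $u_a\xi_a>0$ whenever $\lambda_uu_a\ne0$. In particular,

$$\lambda_u\le\xi_a/u_a\quad\text{whenever }\lambda_uu_a\ne0.\tag{4}$$

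The next lemma compares the mean of an $A$-hypergeometric law with the fitted values of a log-linear model. Takayama, Kuriki & Takemura (2015) proved an asymptotic comparison. We need a bounded difference, uniformly in the weights and margins. The use of (4) is borrowed from proximity arguments in integer optimization, such as that of Hochbaum & Shanthikumar (1990).

**Lemma 3.3** *Let $W(t)=\sum_{a\in A}W_at^a$ with all $W_a>0$, and let $s$ be a sum of $m\ge1$ elements of $A$. Let $k$ be a random vector with probability function*

$$p(k)\propto\prod_aW_a^{k_a}/k_a!\quad\text{on }\{k\in\mathbb Z_+^A:\textstyle\sum_ak_aa=s\}.$$

*Then some $\mu$ in the closure of $\{(mW_at^a/W(t))_{a\in A}:t\in(0,\infty)^K\}$ satisfies*

$$\|Ek-\mu\|_1\le2\,\Gamma(A)^5.$$

PROOF. *Choice of $\mu$.* Let $A'$ consist of the points of $A$ in the smallest face of $\operatorname{conv}A$ containing $s/m$. Since $\sum_a k_a=m$, every possible $k$ is supported on $A'$. The means of the laws on $A'$ proportional to $W_at^a$ fill the relative interior of $\operatorname{conv}A'$ (Brown (1986), Theorem 3.6). After rescaling $t$, we thus obtain $\mu_a=W_at^a$, $a\in A'$, with $\sum\mu_aa=s$. Put $\mu_a=0$ off $A'$.

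Choose $\ell\in\mathbb R^K$ such that $\ell\cdot a$ is maximized over $A$ exactly on $A'$. Replacing $t_j$ by $t_je^{R\ell_j}$ and letting $R\to\infty$ shows that $\mu$ lies in the stated closure.

We may now assume that $A=A'$. Then $p(k)\propto\prod\mu_a^{k_a}/k_a!$, because $\prod_a (t^{a})^{k_a}=t^s$. Write $\Gamma=\Gamma(A)$. If there are no circuits, then $k=\mu$ and we are done. For a circuit $u$ and $p(k)>0$,

$$\frac{p(k-u)}{p(k)}=\prod_{u_a>0}\frac{(k_a)_{u_a}}{\mu_a^{u_a}}\ \prod_{u_a<0}\frac{\mu_a^{|u_a|}}{(k_a+|u_a|)_{|u_a|}},\tag{5}$$

where $p$ is taken to be zero off its domain.

*The variance.* Fix a circuit $u$ and put

$$\tau=\tau_u(k)=\min_{u_a\ne0}\frac{k_a-\mu_a}{u_a}-1,$$

so that $\tau_u(k-u)=\tau_u(k)-1$. Suppose that $p(k)>0$ and $\tau>0$. Then $k_a-u_a\ge\mu_a+\tau$ when $u_a>0$, and $k_a+|u_a|\le\mu_a-\tau$ when $u_a<0$. So the factor indexed by $a$ in (5) is at least $1+\tau/\mu_a$. Thus, for any $a$ with $u_a\ne0$,

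$$(\mu_a+\tau)\,p(k)\le\mu_a\,p(k-u).$$

Multiplying by $\tau$ and summing over these $k$ gives $\mu_aE\tau_++E\tau_+^2\le\mu_aE(\tau+1)_+$. Therefore $E\tau_+^2\le\mu_a$.

By (4), applied to $k-\mu$, we have $|k_a-\mu_a|\le\sum_u|u_a|\,(1+\tau_u(k)_+)$. Minkowski's inequality now yields

$$\operatorname{Var}k_a\le E(k_a-\mu_a)^2\le\Gamma^2(1+\sqrt{\mu_a})^2\le2\Gamma^2(1+\mu_a).\tag{6}$$

*The mean.* For $G\ge1$, $y_1,\dots,y_G\ge0$ and $z_1,\dots,z_G>0$,

$$\prod_{i=1}^G\frac{y_i}{z_i}\ge1+\sum_i(y_i-1)-\sum_i(z_i-1)-10G\sum_i(y_i-1)^2.\tag{7}$$

If all $y_i\ge1/2$, this follows from $e^x\ge1+x$, $\log z\le z-1$ and $\log y\ge(y-1)-(y-1)^2$. Otherwise, using $(y-1)-(y-1)^2\le1/4$, the right side is at most $1+G/4+G-(10G-1)/4\le0$.

Decompose $Ek-\mu=\sum_u\lambda_uu$ as in (4). Fix $u$, and put $G=\|u\|_1/2$. Since $\sum_au_a=0$, the positive entries of $u$ sum to $G$ and the negative entries to $-G$. Also $1\le G\le\Gamma/4$.

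Suppose that $\lambda_u\ge G+1$. For $u_a>0$, put $b_a=Ek_a-G$ and $y_a=(k_a-G)_+/b_a$. By (4),

$$b_a\ge\mu_a+\lambda_u-G\ge\mu_a+1.\tag{8}$$

We have $Ey_a\ge1$, and (6) gives $E(y_a-1)^2\le\operatorname{Var}(k_a)/b_a^2\le2\Gamma^2/b_a$. For $u_a<0$, put $z_a=(k_a+G)/\mu_a$. Then $Ez_a\le1$, again by (4).

The ratio (5) has expectation at most one, and it is at least

$$\rho\prod_{u_a>0}y_a^{u_a}\prod_{u_a<0}z_a^{u_a},\qquad\text{where }\rho=\prod_{u_a>0}(b_a/\mu_a)^{u_a}.$$

Apply (7), listing each variable $|u_a|$ times, and take expectations. With $b=\min_{u_a>0}b_a$, this gives

$$1/\rho\ge1-20G^2\Gamma^2/b.$$

On the other hand, every factor of $\rho$ exceeds one. So (8), at an index attaining $b$, gives $1/\rho\le1-(\lambda_u-G)/b$. Hence $\lambda_u\le G+20G^2\Gamma^2\le2\Gamma^4$.

This last bound also holds when $\lambda_u<G+1$. Summing $\lambda_u\|u\|_1$ over the circuits completes the proof. □

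A *step kernel with $K$ colors* is a function of the form

$$\omega(x)=\Phi(\kappa(x_1),\dots,\kappa(x_n))\prod_{i=1}^nw(x_i),$$

where $\kappa:S\to[K]$, $w:S\to(0,\infty)$ and $\Phi:[K]^n\to[0,\infty)$. Given $\omega$, define

$$V_m=\sup_{x\in S^{mn}}\frac{\sum\psi(x_{\iota_1})\,\omega(x_{\iota_2})\cdots\omega(x_{\iota_m})}{\sum\phi(x_{\iota_1})\,\omega(x_{\iota_2})\cdots\omega(x_{\iota_m})}.$$

The sums run over the permutations of $[mn]$, each cut into consecutive blocks $\iota_1,\dots,\iota_m$ of length $n$. This is again a supremum over $N=mn$ points, and $\omega\equiv1$ gives $V_m=U_{mn}$.

**Theorem 3.2** *Let $\omega$ be a step kernel with $K$ colors. Suppose that $0\le\psi\le\phi$ and $c\,\omega\le\phi\le\omega$ for some $c>0$. Then, for every $m\ge1$,*

$$0\le V_m-U\le\frac{C(n,K)}{c\,m},\qquad C(n,K)=\Gamma(A_{n,K})^5+\frac{K(n-1)}2.$$

*The constant does not depend on $\Phi$, $\kappa$ or $w$. By (3), it grows polynomially in $n$ for fixed $K$.*

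PROOF. The numerator in the definition of $V_m$ is everywhere at most $V_m$ times the denominator. Integrating against $P^{mn}$ and cancelling $\omega[P]^{m-1}$ gives $U\le V_m$.

Now fix $x\in S^{mn}$ with positive denominator, and let $q\in[0,1]$ be the ratio at $x$. Choose a permutation with probability proportional to $\prod_{b=1}^m\omega(x_{\iota_b})$, and let $\nu_0$ be the law of $\iota_1$. The function

$$g(\iota)=\frac{\psi(x_\iota)-q\phi(x_\iota)}{\omega(x_\iota)},$$

defined where $\omega(x_\iota)>0$, takes values in $[-q,1-q]$ and has mean zero under $\nu_0$.

Given positive weights $p_l$, put $P=\sum_lp_l\delta_{x_l}$. Let $\nu$ be the law on maps $[n]\to[mn]$ proportional to $\omega(x_\iota)\prod_ip_{\iota(i)}$, and put $d=\frac12\|\nu-\nu_0\|_1$. Then

$$\frac{\psi[P]-q\phi[P]}{\omega[P]}=\int g\,d\nu\ge-d,\qquad\text{so}\qquad U\ge q-d/c.\tag{9}$$

It remains to choose the weights. Discard the colors absent from $x$, and let $s_j\ge1$ be the number of indices of color $j$. The *type* of a word of $n$ colors is its vector of color counts. Let $W_a$ be the sum of $\Phi$ over words of type $a$, and let $A=\{a:W_a>0\}$.

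The factor $\prod_lw(x_l)$ is common to all permutations. Each color sequence with totals $s$ arises from exactly $\prod_js_j!$ permutations. So the numbers $k_a$ of blocks of each type have the law in Lemma 3.3, and $\nu_0$ can be generated in three stages:

1. Choose a type $a$ with probability $Ek_a/m$.
2. Choose a word of that type with probability $\Phi/W_a$.
3. Draw indices of the prescribed colors uniformly without replacement.

For an index $l$ of color $j$, take $p_l=t_j/(s_jw(x_l))$, where $t_j>0$. Then $\nu$ is generated in the same way, except that the type has probability $W_at^a/W(t)$ and the indices are drawn with replacement.

First change stage 3 of $\nu_0$ to sampling with replacement. Given the type $a$, the cost in total variation is the probability of a repeated index. This is at most

$$\sum_j\binom{a_j}2\frac1{s_j}\le\frac{n-1}2\sum_j\frac{a_j}{s_j}.$$

Under $\nu_0$ the mean of $a_j$ is $s_j/m$, so the average cost is at most $K(n-1)/(2m)$.

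Next change stage 1. By Lemma 3.3, the infimum over $t$ of the cost of this change is at most $\Gamma(A)^5/m$. Thus $\inf_td\le C(n,K)/m$, and (9) finishes the proof. □

Lemma 3.3 also supplies an exponent for the sparse Pólya theorem, for forms supported on $A$.

**Corollary 3.1** *Let $W$ be as in Lemma 3.3. Let $f=\sum_{a\in A}f_at^a$ satisfy $|f_a|\le W_a$, and suppose that $f\ge\epsilon W$ on $(0,\infty)^K$ for some $\epsilon>0$. Then $W^{m-1}f$ has nonnegative coefficients for every positive integer $m\ge2\Gamma(A)^5/\epsilon$.*

PROOF. Let $s$ be a sum of $m$ elements of $A$. The coefficient of $t^s$ in $W^{m-1}f$, divided by its coefficient in $W^m$, is $\sum_a(f_a/W_a)Ek_a/m$. This differs by at most $2\Gamma(A)^5/m$ from $\sum_a(f_a/W_a)\mu_a/m$. The latter is a limit of values of $f/W$, and so is at least $\epsilon$. □

Some restriction on $\phi$ is unavoidable in Theorem 3.2, whatever multiplier is used. Take $S=\{1,2,\dots\}$ and $0<\eta<1$. Put $\psi=\phi=\eta\,2^{-(x_1+\dots+x_n)}$ on tuples with distinct entries, and $\psi=0$, $\phi=1$ elsewhere. Then $\psi[P]\le\eta\max_jP\{j\}^n\le\eta\,\phi[P]$, so $U\le\eta$.

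Now let $\chi\ge0$ be any nonzero function of finitely many further variables. Choose a tuple with $\chi>0$ having as many distinct entries as possible, and append $n$ new distinct values. In any rearrangement on which $\phi\otimes\chi$ is positive, the first $n$ entries must be distinct. The symmetrized ratio of $\psi\otimes\chi$ to $\phi\otimes\chi$ therefore equals one at this point.

## 4 Application to Bayesian Robustness

Consider observations $y_1,\dots,y_n$ from a density $p^\theta=\int q_\alpha^\theta\,dP(\alpha)$, with prior $\pi$ on $\theta$ and an unspecified mixing law $P$. For a function $0\le g\le1$, put

$$\phi(\alpha)=\int\prod_iq^\theta_{\alpha_i}(y_i)\,\pi(d\theta),\qquad \psi(\alpha)=\int g(\theta)\prod_iq^\theta_{\alpha_i}(y_i)\,\pi(d\theta).$$

We assume that $\phi$ is finite and not identically zero. Then $U$ is the upper posterior expectation of $g$, and

$$D\phi[P]=\sum_{i<j}\int\Big(\int q_\alpha^\theta(y_i)\,q_\alpha^\theta(y_j)\,dP(\alpha)\Big)\prod_{k\ne i,j}p^\theta(y_k)\,\pi(d\theta).\tag{10}$$

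Each term alters only two factors of the likelihood. This is why $\Lambda$ can be moderate when $1/c$ is exponentially large.

**Example 1:** Suppose that the extreme models lie in a band $f^\theta\le q_\alpha^\theta\le Lf^\theta$. Any random variable $X$ with values in $[1,L]$ satisfies the Kantorovich-type inequality

$$EX^2\le(L+1)EX-L\le\frac{(L+1)^2}{4L}(EX)^2.$$

Apply this and the Cauchy–Schwarz inequality to the inner integral in (10). Theorem 3.1 then gives, for any data and prior,

$$U_N-U\le\binom n2\frac{(L+1)^2}{4LN}.$$

In this class $\inf\phi/\sup\phi$ can be as small as $L^{-n}$, in which case (1) gives only $2\beta L^{2n}$. □

**Example 2:** Take the contamination class of Shyamalkumar (1996, Example 2). The prior is Lebesgue measure and $q_\alpha^\theta(y)=q_\alpha(y-\theta)$, where

$$q_\alpha=(1-\epsilon)f_0+\frac{\epsilon}{2\alpha}\mathbf 1_{[-\alpha,\alpha]},\qquad\alpha>0.$$

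Here $f_0$ is the standard normal density and $0<\epsilon<1$. Suppose that the observations are distinct with range $R$, and put $b=(1-\epsilon)f_0(2R)$. We claim that

$$\Lambda\le\binom n2+2\epsilon\Big(\frac1b+\frac1{Rb^2}\Big)\sum_{i<j}\frac1{|y_i-y_j|}.\tag{11}$$

Write $p=\int q_\alpha\,dP$ and $r_i=y_i-\theta$. If $|r_j|\ge|r_i|$, then $2|r_j|\ge|y_i-y_j|$, so $q_\alpha(r_j)\le p(r_j)+\epsilon/|y_i-y_j|$ for every $\alpha$. By symmetry, for every $\theta$,

$$\int q_\alpha(r_i)q_\alpha(r_j)\,dP\le p(r_i)p(r_j)+\epsilon\,\frac{p(r_i)+p(r_j)}{|y_i-y_j|}.$$

In view of (10), it is enough to show that

$$\int\prod_{k\ne j}p(r_k)\,d\theta\le\Big(\frac1b+\frac1{Rb^2}\Big)\phi[P].$$

When $\theta$ is within distance $R$ of the interval spanned by the data, $p(r_j)\ge b$. These values of $\theta$ contribute at most $\phi[P]/b$. For the other values, all $|r_k|$ exceed $R$. Since $p$ is a symmetric unimodal density, they contribute at most $p(R)^{n-2}$. Finally, integrating over the interval spanned by the data gives $\phi[P]\ge Rp(R)^n\ge Rb^2p(R)^{n-2}$. This proves (11).

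For fixed $\epsilon$ and equally spaced observations spanning a fixed interval, we obtain $U_N-U=O(n^2\log n/N)$. For the same data, comparing $\alpha_i\equiv2R$ with $\alpha_i\to\infty$ shows that $\inf\phi/\sup\phi$ is exponentially small in $n$. So (1) guarantees a given accuracy only when $N$ is exponentially large. □

The lower bounds of Theorem 3.1 range over all numerators, and these need not come from a function $g(\theta)$. The last example shows that convergence can also fail for an actual posterior probability.

**Example 3:** Allow all symmetric unimodal location models, so that $q_\alpha=\mathbf 1_{[-\alpha,\alpha]}/(2\alpha)$. Let the data be $(0,2,2,6,6)$, let $\pi$ be uniform on $\{-1,4,7\}$, and let $g$ be the indicator of $\theta=-1$. The sorted absolute residuals are as follows.

| $\theta$ | Residuals |
|---|---|
| $-1$ | $1,3,3,7,7$ |
| $4$ | $2,2,2,2,4$ |
| $7$ | $1,1,5,5,7$ |

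For every symmetric unimodal $p$, the likelihood $\mathcal L$ satisfies

$$\mathcal L(4)\mathcal L(7)=p(1)^2p(2)^4p(4)p(5)^2p(7)\ge p(1)^2p(3)^4p(7)^4=\mathcal L(-1)^2.$$

Hence $\mathcal L(4)+\mathcal L(7)\ge2\mathcal L(-1)$. Equality holds for the uniform density on $[-8,8]$, so $U=1/3$.

Now let $x$ consist of $3/2,\,7/2,\,7/2,\,8,\,8$ and $N-5$ copies of $1/2$. The scale $1/2$ covers no residual, so every nonzero term uses the first five scales. These can be matched to the residuals at $\theta=-1$. They cannot be matched at $\theta=4$, where $3/2$ covers no residual. Nor can they be matched at $\theta=7$, where only two residuals are at most $7/2$. Thus $U_N=1$ for every $N\ge5$.

Theorem 3.2 restores convergence. For this class, any prior with $k$ atoms makes $\phi$ a step kernel with at most $nk+1$ colors. To see this, take $w(\alpha)=1/(2\alpha)$ and color $\alpha$ by the set of residuals it covers. With $\omega=\phi$ and $c=1$, we get

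$$0\le V_m-U\le C(n,nk+1)/m,$$

uniformly in the data and in the locations and weights of the atoms. In the present example $V_m\to1/3$. The constant is large, and we make no claim that it is sharp. □
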